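# The Smoothed Complexity of Univariate Global Optimization under the Wiener Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive minimization of a deterministic function perturbed by a Wiener process. We prove a sharp inequality, valid for every deterministic trend, for the time that the path spends near its minimum. We then bound the required number of function evaluations from above and below, for every modulus of continuity of an unknown trend. Neither an arbitrary known trend nor an unknown trend that is Hölder continuous of order 1/2 increases the leading constant of the cost. For a Hölder exponent $\alpha<1/2$ and fixed confidence, the cost of error $\epsilon$ is of order $\epsilon^{2-1/\alpha}$.

**Keywords:** optimization, statistical models, smoothed analysis, Brownian motion with drift.

## 1. Introduction

On a convex and symmetric class of functions, adaptive methods of global optimization are essentially no better in the worst case than nonadaptive ones (Novak, 1988). The Wiener model of Kushner (1962) gives a different picture. Nonadaptive methods with $n$ evaluations have mean error of order at least $n^{-1/2}$ (Ritter, 1990), while the adaptive algorithm of Calvin (2011) has error at most $\exp(-c\sqrt n)$ with probability tending to one. Calvin *et al.* (2017) showed that this algorithm can attain any polynomial rate in $L_p$. Grill *et al.* (2018) obtained error $\epsilon$ with probability $1-\epsilon$ from $O(\log^2(1/\epsilon))$ evaluations on average. A lower bound of order $\log(1/\epsilon)\log\log(1/\epsilon)$ is due to Calvin (2007).

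These upper bounds rest on the description of a Wiener path $W$ around its minimizer by meanders or Bessel processes. In the proof of Lemma 7 of Calvin (2011), that description yields

$$\frac1{\log(1/\epsilon)}\int_0^1\frac{dt}{(W(t)-\min W+\epsilon)^2}\xrightarrow{P}4,\qquad \epsilon\downarrow0. \tag{1}$$

An objective function is seldom a pure Wiener path. We therefore ask whether fast convergence persists for $g+W$, where the trend $g$ is chosen by an adversary. This is smoothed analysis in the sense of Spielman and Teng (2004). Unless $g$ has a square integrable derivative, the law of $g+W$ is singular with respect to the Wiener measure, and the Bessel description is lost. Even (1) can fail: if $g$ is an independent Wiener path, the limit is 2.

We show that the constant 4 is nevertheless an upper bound in mean for *every* trend. From this we obtain the smoothed complexity of the problem.

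The inequality that we prove is a continuous counterpart of the isolation lemmas of discrete optimization (Mulmuley *et al.*, 1987; Beier and Vöcking, 2006). For $g=0$, the expected number of nearly optimal grid points was bounded by Grill *et al.* (2018). A different extremal property of zero drift, concerning the Wiener sausage, was proved by Peres and Sousi (2012) using rearrangement. Cortild and Cartis (2026) apply smoothed analysis to classical methods of continuous optimization on degenerate problems.

Let $W$ be a standard Wiener process on $[0,1]$, and let

$$f=m+u+W,\qquad M=\min_{0\le t\le1}f(t).$$

Here $m$ is a known continuous function, on which nothing else is assumed. The function $u$ is deterministic and unknown, and belongs to

$$H^\omega=\{u:\ |u(s)-u(t)|\le\omega(|s-t|)\text{ for all }s,t\}.$$

The known modulus $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$.

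An algorithm evaluates $f$ at sequentially chosen points, possibly using randomization, and decides when to stop. Its error $\Delta$ is the smallest observed value minus $M$. Its cost is the supremum over $u\in H^\omega$ of the expected number of evaluations. Let $n(\epsilon,\delta;m,\omega)$ be the infimum of the costs of algorithms with $P(\Delta>\epsilon)\le\delta$ for every $u\in H^\omega$.

Section 2 gives the algorithm and the results. Section 3 proves the inequality, Section 4 analyzes the algorithm, and Section 5 contains the lower bounds.

## 2. The Algorithm

Let $h_k=2^{-k}$, and let $\mathcal D_k$ be the set of closed dyadic subintervals of $[0,1]$ of length $h_k$. Put

$$K=\log(1/\epsilon),\qquad \lambda=\log(K/\delta),\qquad S(\epsilon)=\sum_{k\ge0:\ \omega(h_k)\ge\epsilon}\frac{\min\{1,\omega(h_k)^2\}}{h_k}.$$

The algorithm has two parameters, $0<\eta\le1/10$ and $B\ge2$. Set

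$$r_k=B\sqrt{h_k}+\frac{2\omega(h_k)}{\eta},\qquad \lambda'=\frac{\lambda}{2(1-3\eta)^2}.$$

Each evaluation of $f$ also gives the value of $X=f-m=u+W$. At level 0 the interval $[0,1]$ is *active*. Level $k$ has three steps.

1. In each active interval $I\in\mathcal D_k$, evaluate $f$ at a point $s_I$ that minimizes $m$ on $I$. Then let $M_k$ be the smallest value observed so far, and put $y_I=f(s_I)-M_k+\epsilon$.
2. *Test* each active $I$ with $y_I\ge r_k$: divide it into $n_I=\lceil\lambda'h_k/y_I^2\rceil$ equal parts and evaluate $f$ at their endpoints. *Discard* a tested $I$ if all values of $X$ observed in $I$ are at least $X(s_I)-\eta y_I$.
3. Bisect the active intervals that were not discarded. Their halves are the active intervals of level $k+1$.

The algorithm stops when no interval is active, or after

$$T=\big\lceil e^{\eta\lambda}\,(K+S(\eta\epsilon/4))\big\rceil$$

evaluations. The outer loop is a branch and bound scheme of a familiar kind (see Munos, 2011). The ratio $h_k/y_I^2$ plays the part of the statistic $\rho_i^n$ of Calvin (2011).

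**Theorem 1.** *For every $\gamma>0$ there are $C<\infty$ and $\epsilon_0>0$ such that, for all $\epsilon,\delta\in(0,\epsilon_0)$, all $m$ and all $\omega$,*

$$n(\epsilon,\delta;m,\omega)\le(2+\gamma)K\lambda+C\,S(\epsilon/C), \tag{2}$$

$$n(\epsilon,\delta;0,\omega)\ge\max\{(2-\gamma)K\lambda,\ S(5\epsilon)/C\}. \tag{3}$$

*The algorithm above attains (2), with $\eta$ and $B$ depending only on $\gamma$.*

We record three consequences.

*Known trends.* A continuous process with independent increments is Gaussian, up to its initial value. If its variance is strictly increasing, a change of time and scale puts it in the form $m+W$. The case $\omega=0$ therefore says that the Wiener measure is asymptotically least favorable among all these models.

*The critical modulus.* If $\omega(h)=o(\sqrt{h\log\log(1/h)})$, then $S(\epsilon)=o(K\log K)$, and

$$\sup_m n(\epsilon,\delta;m,\omega)\sim n(\epsilon,\delta;0,0)\sim2K\lambda,\qquad \epsilon,\delta\to0 .$$

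If instead $\omega(h)/\sqrt{h\log\log(1/h)}\to\infty$, the unknown trend raises the order of the cost for small fixed $\delta$. For $\omega(h)\asymp\sqrt{h\log(1/h)}$, which is the offset used by Calvin (2011), that order is $\log^2(1/\epsilon)$.

*Small perturbations.* Let $f=u+\sigma W$ and $\omega(h)=Lh^\alpha$, $0<\alpha\le1$. Divide by $\sigma$, so that now $K=\log(\sigma/\epsilon)$, and sum the series for $S$. For small $\epsilon/\sigma$ and $\delta$ the optimal cost is, up to factors depending only on $\alpha$,

$$K\lambda+\begin{cases}(L/\sigma)^{1/\alpha},&\alpha>1/2,\\ (L/\sigma)^2K,&\alpha=1/2,\\ (\epsilon/\sigma)^2(L/\epsilon)^{1/\alpha},&\alpha<1/2.\end{cases}$$

This passes from the worst-case order $(L/\epsilon)^{1/\alpha}$ at $\sigma\asymp\epsilon$ to the average-case order at $L=0$.

The constant 2 in (2) comes from the next result. Define the decreasing function

$$\Lambda(v)=1+3\log(1/v)\quad(0\le v\le1),\qquad \Lambda(v)=v^{-3}\quad(v\ge1).$$

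**Theorem 2.** *Let $g$ be any bounded Borel function on $[0,1]$, and let $D=g+W-\inf(g+W)$. For all $a>0$ and $0<\epsilon<1$,*

$$E\int_0^1\Lambda(D(t)/a)\,dt\le9a^2, \tag{4}$$

$$E\int_0^1\frac{dt}{\max\{D(t),\epsilon\}^2}\le4\log(1/\epsilon)+12. \tag{5}$$

*The constants 9 and 4 are best possible, and are attained asymptotically by $g=0$.*

In particular, the set of $\epsilon$-optimal points has expected measure at most $9\epsilon^2$, whatever the trend. We do not know the best constant in this weaker statement.

## 3. Time Spent Near the Minimum

Suppose first that $g$ is smooth, and let $f=g+W$. For $x>0$ define

$$U(t,x)=P\Big(f(t)-\min_{[0,t]}f<x\Big),\qquad V(t,x)=P\Big(f(t)-\min_{[t,1]}f<x\Big).$$

Independence of increments gives the classical factorization

$$Q(t,x)\equiv P(D(t)<x)=U(t,x)V(t,x).$$

The function $V$ is the survival probability of a diffusion with smooth coefficients. For $t<1$ and $x>0$ it is therefore positive and smooth, and satisfies $V_t+g'V_x+\frac12V_{xx}=0$. Comparison with the constant drift $\max|g'|$ shows that $V(t,x)=O(x)$ as $x\downarrow0$. Time reversal exchanges $U$ and $V$, so $U$ has the corresponding properties for $t>0$.

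The first lemma is an entropy estimate in which the drift does not appear.

**Lemma 1.** *Let $\beta=V_x/V$. For every $z>0$,*

$$\int_0^1\!\!\int_0^\infty Q(t,x)\big(\beta(t,x+z)-\beta(t,x)\big)^2dx\,dt\le2z.$$

*The same holds with $U_x/U$ in place of $\beta$.*

*Proof.* Fix $x>0$. Let $Y_t=x+f(t)-f(0)$, and let $\tau$ be the first zero of $Y$. For $t<\tau\wedge1$ put $A_t=V(t,Y_t)$ and $\tilde A_t=V(t,Y_t+z)$. By the equation for $V$,

$$dA_t=A_t\beta(t,Y_t)\,dW(t),\qquad d\tilde A_t=\tilde A_t\beta(t,Y_t+z)\,dW(t).$$

Write $J(t,y)=(\beta(t,y+z)-\beta(t,y))^2$. Itô's formula shows that $A_t\log(\tilde A_t/A_t)$ has drift $-\frac12A_tJ(t,Y_t)$. This process is nonnegative, since $V$ is nondecreasing in $x$. Localization and monotone convergence give

$$\tfrac12E\int_0^{\tau\wedge1}V(t,Y_t)J(t,Y_t)\,dt\le A_0\log(\tilde A_0/A_0)\le V(0,x+z)-V(0,x).$$

Integrate over $x>0$. The right side has integral at most $z$. On the left, the substitution $y=x+f(t)-f(0)$ gives, for every $F\ge0$,

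$$\int_0^\infty E[F(Y_t);\tau>t]\,dx=\int_0^\infty F(y)U(t,y)\,dy.$$

This proves the first assertion. The second follows by time reversal. ∎

Next we need an inequality of Hardy type.

**Lemma 2.** *Let $Q:(0,\infty)\to(0,1]$ be nondecreasing and continuously differentiable, with $Q(x)=O(x^2)$ as $x\downarrow0$. Put $s=Q'/Q$. Then*

$$\iint_{0<x<y<x+a}Q(x)(s(x)-s(y))^2\,dx\,dy\ge\frac43\int_0^\infty Q(x)\frac{(x\wedge a)^3}{x^4}\,dx.$$

*Proof.* Let $w(x)=s(x)-2/x$, so that $Qw=x^2(Q/x^2)'$. On the domain of integration set

$$\mu(x,y)=\frac2x-\frac2y,\qquad \theta(x,y)=\frac1{x^2}\int_{(y-a)_+}^xv^2\mu(v,y)\,dv.$$

Since $0\le v^2\mu(v,y)\le2v$, we have $0\le\theta\le1$. Hence $(w(x)-w(y))^2\ge-2\theta w(x)w(y)$. As $s(x)-s(y)=\mu+w(x)-w(y)$, it follows that

$$Q(x)(s(x)-s(y))^2\ge Q(x)\big(\mu^2+2\mu w(x)\big)-2w(y)\,Q(x)\big(\mu+\theta w(x)\big). \tag{6}$$

The first term on the right is absolutely integrable, because $Q/x^2$ and $Q'/x$ are integrable on $(0,\infty)$. Along the line $y=x+z$ it equals $\frac d{dx}[2\mu(x,x+z)Q(x)]$. The bracket vanishes at $0$ and $\infty$, so this term has integral zero.

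For fixed $y$ we have $Q(x)(\mu+\theta w(x))=\partial_x(\theta Q)$. Integrating the second term of (6) in $x$ therefore gives $-2\kappa(y)Q(y)w(y)$, where $\kappa(y)=\theta(y,y)$. Direct calculation shows that

$$y^2\kappa(y)=(y\wedge a)^2-\frac{2(y\wedge a)^3}{3y},\qquad (y^2\kappa)'=\frac{2(y\wedge a)^3}{3y^2}.$$

The function $\kappa Qw$ is integrable, and $\kappa Q$ vanishes at $0$ and $\infty$. Integration by parts gives

$$-2\int_0^\infty y^2\kappa\,(Q/y^2)'\,dy=2\int_0^\infty(y^2\kappa)'\,\frac Q{y^2}\,dy,$$

which is the required bound. ∎

*Proof of Theorem 2.* For smooth $g$, apply Lemma 2 to $Q(t,\cdot)$, $0<t<1$, for which $s=U_x/U+V_x/V$. By Lemma 1 and $(b+c)^2\le2b^2+2c^2$, the integral over $t$ of the left side is at most $\int_0^a8z\,dz=4a^2$. Since $-\frac d{dx}\Lambda(x/a)=3(x\wedge a)^3x^{-4}$,

$$E\int_0^1\Lambda(D(t)/a)\,dt=3\int_0^1\!\!\int_0^\infty Q(t,x)\frac{(x\wedge a)^3}{x^4}\,dx\,dt\le9a^2 .$$

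For general $g$, choose a smooth $g_j$ within $1/j$ of the Lipschitz function $t\mapsto\inf_s(g(s)+j|t-s|)$. Then $g_j\le g+1/j$, and $\min(g_j+W)\to\inf(g+W)$ by uniform continuity of $W$. The corresponding functions $D_j$ satisfy $\limsup D_j(t)\le D(t)$, so Fatou's lemma gives (4).

We have $\int_0^\infty v\Lambda(v)\,dv=9/4$. For $\epsilon\le x\le1$, the substitution $v=x/a$ gives

$$\int_\epsilon^1\Lambda(x/a)\frac{da}{a^3}=\frac9{4x^2}-\frac{\Lambda(x/\epsilon)}{\epsilon^2}-\frac34-\frac{\Lambda(x)}2 .$$

Consequently, for all $x\ge0$,

$$\frac1{\max\{x,\epsilon\}^2}\le\frac49\int_\epsilon^1\Lambda(x/a)\frac{da}{a^3}+\frac{\Lambda(x/\epsilon)}{\epsilon^2}+1+\frac29\Lambda(x).$$

Substituting $x=D(t)$ and using (4) proves (5).

For $g=0$ the reflection principle gives, with $\Phi$ the normal distribution function,

$$E|\{D\le x\}|=\int_0^1\big(2\Phi(x/\sqrt t)-1\big)\big(2\Phi(x/\sqrt{1-t})-1\big)\,dt. \tag{7}$$

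This is at most $2x^2$, is at least $x^2/3$ for $x\le1$, and is asymptotic to $2x^2$ as $x\downarrow0$. Hence the left sides of (4) and (5) are asymptotic to $9a^2$ and $4\log(1/\epsilon)$ as $a,\epsilon\downarrow0$. ∎

## 4. Convergence

In Lemmas 3–5, $f=g+W$ with $g$ an arbitrary continuous function, and no constant depends on $g$. The *height* of an interval $I$ is $H_I=\min_If-M$. Put

$$x_I=H_I/\sqrt{|I|},\qquad Z_k(x)=\#\{I\in\mathcal D_k:\ x_I\le x\}.$$

We write $Z_k(F;x)$ for the same count formed from another function $F$.

**Lemma 3.** *For $p\ge1$, $k\ge0$ and $x\ge0$, we have $\|Z_k(x)\|_p\le C_p(1+x)^2$.*

*Proof.* We first extract independent bumps from $W$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[0,1]$ and is supported in $(-1,2)$. Let $\varphi_I$ be its copy under the increasing affine map of $[0,1]$ onto $I$.

For coefficient vectors $c^j=(c_I)_{I\in\mathcal D_j}$ put $v_j=\sqrt{h_j}\sum_{I\in\mathcal D_j}c_I\varphi_I$. In $L_2(\mathbb R)$, bounded overlap gives $\|v_j\|\le Ch_j|c^j|$ and $\|v_j''\|\le Ch_j^{-1}|c^j|$. Thus

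$$|\langle v_i',v_j'\rangle|=|\langle v_i'',v_j\rangle|\le C2^{i-j}|c^i||c^j|,\qquad i\le j.$$

So for an absolute constant $c_0>0$, the map $\mathcal T:c\mapsto c_0\sum_{j\le k}v_j'$ is a contraction into $L_2[0,1]$. The variables $c_0\sqrt{|I|}\int_0^1\varphi_I'\,dW$ have covariance matrix $\mathcal T^*\mathcal T$. Adding an independent centered Gaussian vector with covariance $\mathrm{Id}-\mathcal T^*\mathcal T$ turns them into independent standard normal variables $\xi_I$. The process $W-c_0\sum\sqrt{|I|}\,\xi_I(\varphi_I-\varphi_I(0))$ is uncorrelated with the $\xi_I$, and so independent of them.

After conditioning on this process and dividing by $c_0$, it suffices to treat

$$F_j=G+\sum_{i\le j}\sqrt{h_i}\sum_{I\in\mathcal D_i}\xi_I\varphi_I,$$

uniformly in the continuous deterministic function $G$. Let $z_j=\sup_G\|Z_j(F_j;1)\|_p$. Then $z_0=1$. Fix $j\ge1$ and put $\bar z=\max_{i<j}z_i$. We claim that

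$$\|Z_j(F;x)\|_p\le2x^2\bar z,\qquad x\ge1,\quad F\in\{F_{j-1},F_j\}. \tag{8}$$

Indeed, choose $i<j$ with $x^2<2^{j-i}\le2x^2$. If $i<0$, the bound is trivial. Otherwise $Z_j(F;x)\le2x^2Z_i(F;1)$, and the levels above $i$ can be absorbed into $G$ by conditioning.

Now condition on $F_{j-1}$. List $\mathcal D_j$ as $I_1,I_2,\dots$ in order of the normalized heights $0=x_1\le x_2\le\cdots$ for $F_{j-1}$. Let $\zeta_r$ be the sum of $|\xi_I|$ over $I_r$ and its neighbors. Let $E_r$ be the event that $I_r$ is counted in $Z_j(F_j;1)$. We bound its probability in two ways.

First, $E_r$ implies $x_r\le1+\zeta_r+\zeta_1$, so $P(E_r)\le Ce^{-cx_r^2}$.

Second, let $R>0$. If one of $I_1,\dots,I_r$ and its neighbors all have coefficients below $-R$, then $E_r$ implies $\zeta_r\ge R-1$. At least $r/3$ of these neighborhoods involve disjoint sets of coefficients, so

$$P(E_r)\le P(\zeta_r\ge R-1)+(1-\Phi(-R)^3)^{r/3}.$$

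Hence, for any $\theta>0$, there is $r_0=r_0(\theta)\ge1$ with $P(E_r)\le\theta$ for $r>r_0$.

Take the geometric mean of the two bounds. By Minkowski's inequality, the conditional $L_p$ norm of $Z_j(F_j;1)$ is at most

$$r_0+C\theta^{1/(2p)}\sum_{l\ge1}e^{-c(l-1)^2/(2p)}Z_j(F_{j-1};l).$$

Now (8) gives $z_j\le r_0+C_p\theta^{1/(2p)}\bar z$. Choose $\theta$ so that the coefficient of $\bar z$ is at most $1/2$. Induction gives $z_j\le2r_0$ for all $j$, and (8) finishes the proof. ∎

The next lemma bounds the oscillation of $W$ on low intervals without the usual logarithmic factor. Its last step uses a recursion like that in Lemma 8 of Calvin *et al.* (2017).

**Lemma 4.** *Let*

$$\Omega_k=\max_{I\in\mathcal D_k}\frac{\operatorname{osc}_IW}{\sqrt{h_k(1+x_I)}}.$$

*Then $\|\Omega_k\|_p\le C_p$ for all $k\ge0$ and $p\ge1$.*

*Proof.* For $I\in\mathcal D_j$, let $b_I$ equal $W$ minus its chord on $I$, and zero elsewhere. It is independent of $f-b_I$. The variable $\beta_I=\max|b_I|/\sqrt{h_j}$ satisfies $P(\beta_I\ge v)\le2e^{-2v^2}$, so $P(\beta_I\le1)\ge1/2$. The normalized height $x_I'$ for $f-b_I$ differs from $x_I$ by at most $2\beta_I$. For integers $l\ge1$ and $v\ge0$, independence therefore gives

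$$P(x_I\le l,\ v\le\beta_I<v+1)\le2e^{-2v^2}P(x_I'\le l+2v+2)\le4e^{-2v^2}P(x_I\le l+2v+4).$$

Sum over $I$ and apply Lemma 3. For $\Gamma_j=\max_{I\in\mathcal D_j}\beta_I(1+x_I)^{-1/2}$ and $p>6$ we obtain

$$E\Gamma_j^p\le C\sum_{l,v}(v+1)^pl^{-p/2}e^{-2v^2}(l+v)^2\le C_p.$$

The increment of $W$ over a half of $I\in\mathcal D_j$ differs from half the increment over $I$ by at most $\beta_I\sqrt{h_j}$. If $I\in\mathcal D_k$ has ancestors $I_j\in\mathcal D_j$, iteration gives

$$\operatorname{osc}_IW/\sqrt{h_k}\le|W(1)|+2\sum_{j\le k}2^{(j-k)/2}\beta_{I_j}.$$

Since $x_{I_j}\le x_I$, it follows that $\Omega_k\le|W(1)|+2\sum_{j\le k}2^{(j-k)/2}\Gamma_j$. ∎

A rough trend can make an interval low although most of its points are high. We therefore need a version of (5) for intervals.

**Lemma 5.** *For every $\eta>0$ there are $B_0$ and $C$ with the following property. Let $\mathcal P$ be a random family of dyadic intervals with disjoint interiors, each satisfying $H_I\vee\epsilon\ge B_0\sqrt{|I|}$. Then*

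$$E\sum_{I\in\mathcal P}\frac{|I|}{(H_I\vee\epsilon)^2}\le(4+\eta)K+C.$$

*Proof.* Fix $0<\theta<1$ and $B_0\ge2\theta^{-2}$. For $0<a\le1/\theta$ put

$$\Lambda_\theta(v)=\Lambda(v+\theta)1_{\{\theta\le v\le1/\theta\}},\qquad Y_a=\sum_{I\in\mathcal P}|I|\,\Lambda_\theta\big((H_I\vee\epsilon)/a\big).$$

Choose $k$ with $a^2/(2B_0)<h_k\le a^2/B_0$. Let $\bar g$ be the step function equal to $\min_Jg$ on each $J\in\mathcal D_k$, with common endpoints assigned to either side. Put $F=\bar g+W$. On $J$ we have $|F-\min_Jf|\le\operatorname{osc}_JW$. Hence

$$\inf F\ge M+\sqrt{h_k}\,\inf_{x\ge0}\big(x-\Omega_k\sqrt{1+x}\big)\ge M-\sqrt{h_k}\,(1+\Omega_k^2/4).$$

An interval $I$ that contributes to $Y_a$ has $|I|\le a^2/(\theta B_0)^2\le h_k$. It thus lies in some $J\in\mathcal D_k$ with $x_J\le\sqrt{2B_0}/\theta$. On the event $G=\{\Omega_k\le B_0^{1/8}\}$, the interior points of $I$ satisfy

$$F-\inf F\le H_I+C_\theta B_0^{-1/8}a\le H_I+\theta a,$$

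provided $B_0$ is large. So on $G$ we have $Y_a\le\int_0^1\Lambda((F-\inf F)/a)\,dt$. Inequality (4) for $\bar g$ gives $E[Y_a;G]\le9a^2$.

In all cases $Y_a\le\Lambda(\theta)h_kZ_k(\sqrt{2B_0}/\theta)$. By Lemma 3, $\|Y_a\|_2\le C_\theta a^2$, and by Lemma 4, $P(G^c)\le CB_0^{-1/4}$. Thus $EY_a\le(9+\theta)a^2$ when $B_0$ is large.

Integrate this bound against $a^{-3}da$ over $[\theta\epsilon,1/\theta]$. For $\epsilon\le x\le1$, the integral of $\Lambda_\theta(x/a)$ is $c_\theta x^{-2}$, where $c_\theta=\int v\Lambda_\theta(v)\,dv$. Intervals with $H_I>1$ contribute at most 1 to the sum in the lemma. Its expectation is therefore at most

$$1+(9+\theta)\big(K+2\log(1/\theta)\big)/c_\theta.$$

Finally, $c_\theta\to9/4$ as $\theta\downarrow0$. ∎

We use two standard facts. Given adaptively chosen observations, the deviations of $W$ from its chords between neighboring observation points are independent Brownian bridges. A bridge on an interval of length $h$ crosses the line with end values $-x,-y<0$ with probability

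$$\exp(-2xy/h). \tag{9}$$

Now take $g=m+u$ and run the algorithm without the limit $T$. Call a discard at level $k$ *wrong* if $\min_If<M_k-\epsilon$. Let $k^*\le\infty$ be the first level with a wrong discard. All counts below are set to zero for $k>k^*$.

Let $a_k$ be the number of active intervals at level $k$. Put

$$S_0=S(\eta\epsilon/4),\qquad B_k=\frac{r_k\vee\epsilon}{\sqrt{h_k}},\qquad v_I=\frac{y_I}{\sqrt{h_k}},\qquad R_k=\frac{12(1+\Omega_k)^2}{\eta^2}.$$

Since $y_I\ge\epsilon$, a tested interval has $v_I\ge B_k\ge B$. Call it *regular* if $v_I\ge R_k$, and let $i_k$ be the number of tested intervals that are not regular. We assume $K\ge1$ and $\lambda\ge1$. Note that

$$\sum_kB_k^{-1}\le\sum_k\min\{1,\sqrt{h_k}/\epsilon\}\le CK. \tag{10}$$

**Lemma 6.** *Every regular interval is discarded and satisfies*

$$y_I/3\le H_I\vee\epsilon\le(1+\eta)y_I. \tag{11}$$

*For $p\ge1$ we have $\|i_k\|_p\le C_{p,\eta}/B_k$. With constants depending on $p$, $\eta$ and $B$, we also have*

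$$Ea_k\le CB_k^2,\qquad\sum_k\|a_k\|_p\le C(K+S_0).$$

*Proof.* By the choice of $s_I$,

$$f(s_I)\le\min_If+\operatorname{osc}_IX. \tag{12}$$

For $k\le k^*$, either a global minimizer lies in an active interval, or $M_k\le M+\epsilon$. In both cases $M_k-\epsilon\le M+e_k$, where $e_k=\Omega_k\sqrt{h_k}+\omega(h_k)$. Every active interval therefore satisfies

$$H_I\vee\epsilon\le y_I+e_k. \tag{13}$$

If $I$ is tested, then $\omega(h_k)\le\eta y_I/2$ and $v_I\ge2$, so (13) gives $1+x_I\le2v_I+\Omega_k$.

If $I$ is regular, then $\Omega_k\le\eta\sqrt{v_I/12}$ and $1+x_I\le3v_I$. Thus $\operatorname{osc}_IW\le\eta y_I/2$, and $\operatorname{osc}_IX\le\eta y_I$. Hence $I$ is discarded. Also $e_k\le\eta y_I$, and (12) gives $(1-\eta)y_I\le H_I+\epsilon$. Together with (13), this proves (11).

If $I$ is tested but not regular, then $B_k<R_k$ and $x_I\le3R_k$. So $i_k\le Z_k(3R_k)R_k/B_k$. If $I$ is not tested, then $r_k>\epsilon$, and (13) gives $x_I\le2B_k+\Omega_k$.

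For a random variable $Y\ge0$, Hölder's inequality gives

$$\|Z_k(x+Y)\|_p\le\sum_{l\ge1}\|Z_k(x+l)\|_{2p}\,P(Y\ge l-1)^{1/(2p)}.$$

Lemmas 3 and 4 now yield the bound on $i_k$, and also

$$\|a_{k+1}\|_p\le C\min\{2^k,B_k^2\}\,1_{\{r_k>\epsilon\}}+C/B_k. \tag{14}$$

Concavity of $\omega$ gives $B_k^2\le2B_{k+1}^2$. As $a_0=1$, it follows that $Ea_k\le CB_k^2$.

It remains to sum (14). Consider a level with $r_k>\epsilon$. If the first term of $r_k$ is the larger, then $B_k\le2B$ and $2B\sqrt{h_k}>\epsilon$. There are at most $CK$ such levels. Otherwise $\omega(h_k)>\eta\epsilon/4$, and $\min\{2^k,B_k^2\}$ is at most $16\eta^{-2}$ times the $k$th term of $S_0$. With (10), this proves the last assertion. ∎

**Lemma 7.** $P(k^*<\infty)\le C\delta\lambda^2e^{-2\eta\lambda}$, *where $C$ depends on $\eta$ and $B$.*

*Proof.* Condition on the observations through level $k$, and on the whole path over the intervals discarded at earlier levels. This determines the event $\{k^*\ge k\}$ and the intervals discarded at level $k$. It leaves the law of the bridges in those intervals unchanged.

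Let $I$ be such an interval, and suppose that $f(t)<M_k-\epsilon$ for some $t\in I$. Since $m(t)\ge m(s_I)$, we have $X(t)<X(s_I)-y_I$. Let $J\subset I$ be the gap between observations that contains $t$. On $J$, the chord of $X$ is at least $X(s_I)-\eta y_I$, and $u$ is within $\omega(h_k)\le\eta y_I$ of its own chord. So the bridge on $J$ falls below $-(1-2\eta)y_I$.

Put $c=2(1-2\eta)^2y_I^2\ge B_k^2h_k$. The function $x^{-1}e^{-c/x}$ increases on $(0,c)$, and each gap has $|J|\le h_k/n_I$. By (9), the conditional probability that the discard is wrong is at most

$$\sum_Je^{-c/|J|}\le n_Ie^{-w}\le B_k^{-2}we^{-w},\qquad w=cn_I/h_k .$$

The definition of $n_I$ and the bound on $c$ give $w\ge w_k\equiv\max\{(1+2\eta)\lambda,\epsilon^22^k\}$. By Lemma 6,

$$P(k^*<\infty)\le C\sum_kw_ke^{-w_k}\le C(K+\lambda)\lambda e^{-(1+2\eta)\lambda}.$$

Since $Ke^{-\lambda}=\delta$, the lemma follows. ∎

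*Proof of (2).* Let $N^*$ be the number of evaluations made at levels $k\le k^*$. Then

$$N^*\le3\sum_ka_k+\lambda'\sum_{I\text{ tested}}\frac{|I|}{y_I^2}.$$

In particular, $\|N^*\|_p\le C\lambda(K+S_0)$. Markov's inequality with $p=2/\eta$ gives $P(N^*>T)\le C\lambda^pe^{-2\lambda}$.

If $k^*=\infty$ and $N^*\le T$, then all of $[0,1]$ is discarded correctly within the limit, and $\Delta\le\epsilon$. We have $e^{-\lambda}\le\delta$ and $\lambda\ge\log K$. Lemma 7 therefore gives $P(\Delta>\epsilon)\le\delta$ for small $\epsilon$.

The expected number of evaluations is at most $EN^*+TP(k^*<\infty)$. By Lemma 7, the second term is at most $C(K+S_0)$.

Take $B\ge3B_0$. The regular intervals are discarded, so their interiors are disjoint. By (11) and Lemma 5, they contribute at most $(1+\eta)^2((4+\eta)K+C)$ to $E\sum|I|/y_I^2$. By Lemma 6 and (10), the other tested intervals contribute at most $B^{-2}\sum_kEi_k\le C_\eta K/B^2$. This is at most $\eta K$ when $B$ is large. The cost is thus at most

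$$\frac{(1+\eta)^2(4+\eta)+\eta}{2(1-3\eta)^2}\,K\lambda+C(\lambda+K+S_0).$$

The fraction tends to 2 as $\eta\downarrow0$, and $\lambda+K=o(K\lambda)$ as $\epsilon\downarrow0$. ∎

## 5. Lower Bounds

Let $m=0$, and consider an algorithm with $P(\Delta>\epsilon)\le\delta$ for every $u\in H^\omega$. Let $N$ be its number of evaluations. We may assume that its cost is finite. The first lemma treats $u=0$. It identifies the constant in a bound of the order found by Calvin (2007).

**Lemma 8.** *For $u=0$, we have $EN\ge(2-o(1))K\lambda$ as $\epsilon,\delta\to0$, uniformly over such algorithms.*

*Proof.* Add observations at 0 and 1. This cannot increase the error, and it leaves at most $N+1$ gaps. Let $\hat M$ be the smallest observed value, $L$ the linear interpolant, and $\ell=L-\hat M+\epsilon$. For the $i$th gap $J_i$ put

$$\rho_i=\int_{J_i}\ell^{-2}\,dt,\qquad\chi_i=\max_{J_i}\,(L-f)/\ell .$$

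Then $\rho_i$ is $|J_i|$ divided by the product of the end values of $\ell$. By (9), given the observations the $\chi_i$ are independent, with $P(\chi_i>x)=e^{-2x^2/\rho_i}$. The error exceeds $\epsilon$ exactly when some $\chi_i>1$. The conditional probability of this is at least $1-e^{-q}$, where $q=\sum e^{-2/\rho_i}$.

Fix $0<\theta<1$, and let $A=\{q\le\delta^{1-\theta}\}$. Markov's inequality gives $P(A^c)\le2\delta^\theta$. On $A$ we have $\max\rho_i\le2/((1-\theta)\log(1/\delta))=o(1)$. Moreover, at most $K^{1-\theta}$ of the $\rho_i$ exceed $2/((1-\theta)\lambda)$, since each of these adds at least $(\delta/K)^{1-\theta}$ to $q$. So on $A$, for small $\delta$,

$$\sum\rho_i\le\frac{2(N+1)}{(1-\theta)\lambda}+K^{1-\theta}. \tag{15}$$

Let $G=\{\chi_i\le1-\rho_i\text{ for all }i\}$. On $A$, the conditional probability of $G^c$ is at most $e^4q$. Hence $P(A\cap G)\to1$. On $J_i$ we have $f-M+\epsilon\ge(1-\chi_i)\ell$. Therefore, on $A\cap G$,

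$$\int_0^1\frac{dt}{(f-M+\epsilon)^2}\le\sum_i\rho_i\Big((1-\theta)^{-2}+\rho_i^{-2}1_{\{\chi_i>\theta\}}\Big).$$

On $A$, the quantities $\rho_i^{-2}e^{-2\theta^2/\rho_i}$ tend to zero uniformly. Taking expectations and using (1), we get

$$(4-o(1))K\le\big((1-\theta)^{-2}+o(1)\big)E\Big[\sum\rho_i;A\Big].$$

By (15), $EN\ge(2(1-\theta)^3-o(1))K\lambda$. Now let $\theta\downarrow0$. ∎

For the second bound we hide narrow wells in $u$. Such alternatives are standard for certified Lipschitz optimization (Bachoc *et al.*, 2021), and Zhao (2026) spreads them over all scales at once. Here they must be placed without knowledge of $W$, and so without knowledge of where the low values lie.

**Lemma 9.** *There is an absolute constant $c>0$ such that the cost is at least $cS(5\epsilon)$ whenever $\epsilon,\delta<c$.*

*Proof.* For the levels with $\omega(h_k)\ge5\epsilon$, put

$$d_k=\tfrac12\min\{1,\omega(h_k)\}>2\epsilon,\qquad\nu_k=d_k^2/h_k .$$

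Then $S(5\epsilon)=4\sum\nu_k$. Let $C_0\ge1$ be an absolute constant, chosen below. The levels with $\nu_k<C_0$ satisfy $2^k<C_0\epsilon^{-2}$, so they contribute $O(K)$ to the sum. If they make up at least half of it, Lemma 8 proves the claim.

Otherwise, remove them. Group the remaining levels according to the interval $(2^{-j-1},2^{-j}]$ that contains $d_k$, and keep only the largest $k$ in each group. This loses at most a factor 8. So the sum $\nu$ of $\nu_k$ over the kept levels is at least $S(5\epsilon)/64$.

Let $D=W-\min W$. Among the intervals $J\in\mathcal D_k$ at the kept levels, define

$$\mathcal R=\{J:\ \min_JD<d_k\},\qquad\mathcal C=\{J:\ d_k/32\le D\le d_k/2\text{ on }J\}\subset\mathcal R.$$

By Lemma 3 with $g=0$, $E|\mathcal R|^2\le C_1\nu^2$ for an absolute constant $C_1\ge1$. By the grouping, each point is interior to at most five members of $\mathcal C$.

By (7), the set $\{d_k/16\le D\le d_k/4\}$ has expected measure at least $d_k^2/48-d_k^2/128\ge d_k^2/100$. On average it therefore meets at least $\nu_k/100$ intervals of $\mathcal D_k$. Each of these has $x_J\le\sqrt{\nu_k}$, and belongs to $\mathcal C$ unless $\operatorname{osc}_JW>d_k/32$. That exception requires $\Omega_k>\nu_k^{1/4}/46$. By Lemmas 3 and 4 and the Cauchy–Schwarz inequality, the expected number of exceptions is $O(\nu_k^{3/4})$. Choosing $C_0$ large, we obtain $E|\mathcal C|\ge\nu/200$.

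For $J\in\mathcal D_k$ define

$$\psi_J(t)=\min\{d_k,\ \omega(\operatorname{dist}(t,\mathbb R\setminus J))\}.$$

By concavity of $\omega$, this function belongs to $H^\omega$ and equals $d_k$ at the midpoint of $J$. Mark each interval at the kept levels with probability $q=1/(400C_1\nu)$, independently of one another and of everything else. Let $u=-\max\psi_J$ over the marked intervals, with $u=0$ if there are none. Then $u\in H^\omega$.

Let $E_J$ be the event that $J\in\mathcal C$, that $J$ is the only marked member of $\mathcal R$, and that no evaluation falls in the interior of $J$. These events are disjoint. On $E_J$, every observed value is at least $\min W$, while $M\le\min W-d_k/2$. Thus $\Delta>\epsilon$.

Changing the mark of $J$ does not affect a run that avoids the interior of $J$. Let $A$ be the event that no member of $\mathcal R$ is marked. Then

$$P(E_J)=\frac q{1-q}\,P(A,\ J\in\mathcal C,\text{ no evaluation in the interior of }J).$$

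Sum over $J$ and use $P(A^c\mid W)\le q|\mathcal R|$. This gives

$$\delta\ge qE\big[(|\mathcal C|-5N);A\big]\ge q\big(E|\mathcal C|-qE|\mathcal R|^2-5EN\big)\ge q(\nu/400-5EN).$$

If $\delta$ is below the absolute constant $q\nu/800$, then $EN\ge\nu/4000$. This expectation is averaged over $u$, so it is at most the cost. ∎

Lemmas 8 and 9 give (3), and Theorem 1 is proved.
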